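# One word order for listeners of every memory capacity: the price in memory and surprisal

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Formal Analysis and Proofs
   - 1.1 Mathematical Setting
   - 1.2 Statement of the Results
   - 1.3 Merging Two Orders
   - 1.4 Proof of the Upper Bound
   - 1.5 Universal Orders under Bounded Redundancy
2. Examples and Lower Bounds
   - 2.1 Feature Languages
   - 2.2 Fourth Root not Improvable
   - 2.3 Tight Bound for All Exponents
   - 2.4 Exact tradeoffs admit no bound in terms of sentence length

## 1 Formal Analysis and Proofs

Hahn, Degen, and Futrell (2021) assign a memory–surprisal curve to each word order and compare orders by the area under that curve. But an order is shared by listeners whose memory capacities differ. We ask: **is there always a single order that is close to the best order at every memory budget?**

There is not, and we determine how close a single order can come. For sentences of $n$ words, the worst-case factors are as follows.

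| Quantity allowed to grow | Factor that suffices | Factor that can be necessary |
|---|---|---|
| Memory and excess surprisal, equally | $O(n^{1/4})$ | $\Omega(n^{1/4})$ |
| Memory, with excess surprisal within a constant factor | $O(n^{1/2})$ | $n^{1/2-o(1)}$ |
| Excess surprisal, with memory within a constant factor | $O(n^{3/5})$ | $n^{3/5-o(1)}$ |

We find the whole region of achievable exponents, which is a polygon with infinitely many sides. The obstruction requires redundancy: if each underlying piece of information affects boundedly many words, constant factors suffice.

### 1.1 Mathematical Setting

#### 1.1.1 Ingredient 1: Sentences with $n$ Slots

A *language* is a family $(X_v)_{v\in V}$ of finite-valued random variables, indexed by $n\ge2$ *slots*. An *order* is a linear ordering of $V$. The speaker utters independent sentences in that order, one slot per time step. This idealizes the affix slots in Study 3 of Hahn et al. (2021).

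As in that paper, a listener computes each memory state from the previous state and word, and has no other access to the future. The listener's *memory* $H$ is the entropy of the state, averaged over positions. The *loss* is the excess surprisal per sentence, $L=n(S_M-S_\infty)$, where $S_M$ is the listener's average surprisal and $S_\infty$ is the entropy rate.

**Position in the Sentence** We give the listener the current position for free. To recover a stationary process, give each slot its own vocabulary and randomize the starting phase. This adds $\log n$ both to the memory and to the quantity $I_1$ below, and the two additions cancel in (2).

#### 1.1.2 Ingredient 2: The Information Locality Curve

Fix an order $\pi$. For slots $u<v$, let $J(u,v)$ be the mutual information of $X_u$ and $X_v$ given the words between them. Let $nI_t$ be the sum of $J(u,v)$ over pairs at distance $t$. For $H,L\ge0$, we say that $\pi$ *attains* $(H,L)$ if there are $x_t\in[0,1]$ with

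$$\sum_t t\,x_tI_t\le H,\qquad n\sum_t(1-x_t)I_t\le L.\tag{1}$$

The lower boundary of this region joins the points $(\sum_{t\le T}tI_t,\ n\sum_{t>T}I_t)$. Up to the normalization of surprisal, it is the curve that Hahn et al. estimate and optimize. Condition (1) is equivalent to

$$F_\pi(T):=n\sum_t\min(t/T,1)\,I_t\ \le\ L+\frac{nH}{T}\qquad\text{for all integers }T\ge1.\tag{2}$$

Indeed, (1) implies (2) because $\min(t/T,1)\le1-x_t+x_tt/T$. Conversely, if $H\ge\sum_t tI_t$, take all $x_t=1$. Otherwise spend exactly $H$, with $x_t=1$ below some $T$ and $x_t=0$ above it. The preceding inequality is then an equality.

The Information Locality Bound (Hahn et al., 2021, Supplementary Information, Equation 21) implies that the memory and loss of every listener of $\pi$ satisfy (2).

#### 1.1.3 Ingredient 3: Universal Orders

An order $\pi$ is **$(\alpha,\beta)$-universal** if it attains $(\alpha H,\beta L)$ whenever any order attains $(H,L)$.

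For lower bounds we use a stronger notion of failure. An order $\pi$ is **$(\alpha,\beta)$-outperformed** if an actual listener of some order has memory at most $H$ and loss at most $L$, while $\pi$ does not attain $(\alpha H,\beta L)$. Such an order fails whether one compares curves or actual listeners.

### 1.2 Statement of the Results

For $a>0$, $b\ge0$ and integers $d\ge1$, define

$$z_d=\frac{b+(3d-1)a}{3-2^{2-d}},\qquad \ell_d=\frac{3b+(d+1)a+z_d}{2},\qquad \ell(a,b)=\min_{d\ge1}\ell_d.\tag{3}$$

The first three forms are $\ell_1=2a+2b$, $\ell_2=(11a+7b)/4$, and $\ell_3=(36a+17b)/10$.

**Theorem 1.** *If $\ell(a,b)\ge1$, then every language with $n$ slots has a $(32n^a,25n^b)$-universal order.*

**Theorem 2.** *(i) If $n=q^4$ for a sufficiently large prime $q$, there is a language with $n$ slots in which every order is $(n^{1/4}/3000,\ n^{1/4}/3000)$-outperformed.*

*(ii) Let $a,b>0$ satisfy $\ell(a,b)=1$. There is a constant $C$ such that, for all large $n$, there is a language with $n$ slots in which every order is $(n^a/\log^Cn,\ n^b/\log^Cn)$-outperformed.*

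**Shape of the Region** For $d\ge2$, the inequality $\ell_d\le\ell_{d-1}$ says that $z_d+a\le z_{d-1}$. Multiplying by $3-2^{3-d}\ge1$ gives $4a\le2^{2-d}z_d$. Thus

$$\ell_d\le\ell_{d-1}\ \Longrightarrow\ z_d\ge2^da\ \Longleftrightarrow\ b\ge3(2^d-d-1)a.\tag{4}$$

Hence $\ell=2a+2b$ when $b<3a$. In this range only the product of the two factors matters, and its threshold is $\sqrt n$.

Also, $\ell>5b/3$ everywhere, and $\ell\to5b/3$ as $a\to0$. For $b>0$ no single $\ell_d$ has this limit, so infinitely many of them contribute. The table follows, with $n^a=2$ for the upper bound in its last row.

**Relation to Earlier Work** Futrell and Hahn (2024) minimize $\sum_ttI_t$, the zero-loss end of the curve. Minimizing it over orders is an instance of submodular linear ordering. Abboud and Schwartz (2026) settle the approximability of that general problem, using cuts of the whole set to order its subsets, as we also do. Both papers concern a single objective. Ferrer-i-Cancho (2015) shows that placing one head centrally among its dependents is optimal for all increasing costs of dependency length at once.

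The closest method is that of Alstrup et al. (2002). By successive refinement, they combine layouts of a tree designed for different block sizes and lose only a constant factor. Our merging construction and the choice of budgets in Section 1.5 follow their idea.

For trees, a common refinement of two partitions costs at most the sum of their costs. This fails for entropy. If all slots of a $k\times k$ array carry the same bit, cutting into rows loses $k-1$ bits, and so does cutting into columns, but doing both loses $k^2-1$. We know of no earlier bounds for the question studied here.

**Scope** These are asymptotic worst-case results, and the constants are too large to be informative at ordinary sentence lengths. Theorem 1 concerns the curve (1). Section 2.4 shows that no such theorem holds for the exact tradeoffs of arbitrary languages.

### 1.3 Merging Two Orders

Here we build the main tool, which combines an order suited to small memory with one suited to large memory.

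**Cost of a Partition** Write $h(A)=\mathrm H[X_A]$ and $\mathrm I[A:B]=\mathrm I[X_A:X_B]$. For a partition $P$ of $U\subseteq V$, let

$$\Phi(P)=\sum_{B\in P}h(B)-h(U).$$

This is the KL divergence of the law of $X_U$ from the product of its block marginals. By data processing, restricting $P$ to a subset cannot increase $\Phi$. If $R$ refines $Q$, then

$$\Phi(R)=\Phi(Q)+\sum_{B\in Q}\Phi(R|_B)\ \ge\ \Phi(Q).\tag{5}$$

For an interval $A$ of $\pi$, the chain rule gives $h(A)=\sum_{v\in A}h(v)-\sum_{u<v\text{ in }A}J(u,v)$. So the cost of a partition into intervals is the sum of $J$ over the pairs that it separates.

Let $\pi/S$ be the partition obtained by cutting $\pi$ after each slot of $S$. A *$T$-grid* cuts after all positions in one residue class modulo $T$, and its blocks are called *windows*. The average cost of the $T$ such grids is $F_\pi(T)$.

**Lemma 1.** *The order $\pi$ attains $(H,L)$ if and only if there are tolls $c(v)\ge0$ such that, writing $c(S)=\sum_{v\in S}c(v)$,*

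$$c(V)\le nH,\qquad \Phi(\pi/S)\le L+c(S)\quad\text{for all }S\subseteq V.\tag{6}$$

*Proof.* Given (1), let each pair $u<v$ at distance $t$ add $x_tJ(u,v)$ to the toll of each of the $t$ slots in $[u,v)$. If $\pi/S$ separates the pair, then $S$ contains one of these slots. This proves (6). Conversely, averaging (6) over $T$-grids gives (2). □

The next lemma lets us cut every block of a partition at a different place while paying the loss term only once.

**Lemma 2.** *Let $Q$ be a partition of $V$ and $\sigma$ an order. For $v\in B\in Q$, let $e(v)$ be the mutual information between $\{u\in B:u\le_\sigma v\}$ and the rest of $B$. If $S$ has at most one slot in each block, then*

$$e(S)\le\Phi(Q)+\Phi(\sigma/S).\tag{7}$$

*Proof.* By restriction, we may assume that every block meets $S$. Let $S=\{v_1<\dots<v_m\}$ with $v_i\in B_i\in Q$. Let $P_1,\dots,P_{m+1}$ be the intervals of $\sigma/S$, the last possibly empty. A subscript such as $\le i$ denotes a union. Put

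$$A_i=B_i\cap P_{\le i},\qquad U_j=B_{<j}\cap P_j,\qquad \eta(i,j)=h(B_{\le i}\cap P_{\le j}).$$

By data processing,

$$\begin{aligned}
\eta(i,i)-\eta(i-1,i)&\ge h(A_i)-\mathrm I[B_i:B_{<i}] &&(1\le i\le m),\\
\eta(j-1,j)-\eta(j-1,j-1)&\ge h(U_j)-\mathrm I[P_j:P_{<j}] &&(1\le j\le m+1).
\end{aligned}$$

The left sides telescope to $h(V)$, so

$$\sum_ih(B_i)-\Phi(Q)=h(V)\ge\sum_ih(A_i)+\sum_jh(U_j)-\Phi(Q)-\Phi(\sigma/S).$$

The sets $U_j$ and the sets $B_i\setminus A_i$ partition the same set $U$. Therefore

$$\sum_jh(U_j)\ge h(U)\ge\sum_ih(B_i\setminus A_i)-\Phi(Q).$$

Substituting gives (7). □

**Lemma 3.** *Let $\sigma$ attain $(H,L)$ and let $\rho$ attain $(H',L')$, where $0<H\le H'$. Let $K\ge\max(L,L')$ be positive. There is an order $\pi$ such that:*

*(a) $\pi$ attains $(H,\ KL/H'+4K)$;*

*(b) whenever $\rho$ attains $(H'',L'')$, the order $\pi$ attains $(H''+15H',\ L'')$.*

We say that $\pi$ results from *merging $\sigma$ into $\rho$*.

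*Proof.* Set $T=\lceil nH'/K\rceil$. By (2), some $T$-grid $Q$ of $\rho$ has $\Phi(Q)\le2K$. It has $m\le K/H'+2$ blocks. Let $\pi$ keep these blocks in place and sort each of them by $\sigma$. Let $c$ be tolls for $\sigma$ at $(H,L)$.

(a) Refine $\pi/S$ by $Q$. On a block $B$, the resulting partition is the restriction of $\sigma/(S\cap B)$. By (5) and (6),

$$\Phi(\pi/S)\le\Phi(Q)+\sum_{B\in Q}\Phi\big((\sigma/(S\cap B))|_B\big)\le2K+mL+c(S).\tag{8}$$

Now apply Lemma 1.

(b) If $T=1$, then $\pi=\rho$. So assume $T\ge2$, which gives $TK\le2nH'$.

Split $V$ into $T$ sets, each with at most one slot per block. Applying (7) and (6) to each gives

$$e(V)\le T(\Phi(Q)+L)+c(V)\le3TK+nH.$$

Take $x_t$ witnessing (1) for $\rho$ at $(H'',L'')$. Consider a pair $u<_\rho v$ at distance $t$ whose slots lie in different blocks. Its *hull* is the union of the blocks from that of $u$ to that of $v$, and has at most $t+2T$ slots. Let the pair add $x_tJ_\rho(u,v)$ to a toll $c''$ on each slot of its hull. The values $J_\rho$ of these pairs sum to $\Phi(Q)$, so

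$$c''(V)\le nH''+4TK.$$

Given $S$, let $R$ cut $\rho$ at both ends of every block that meets $S$. A pair separated by $R$ lies in different blocks, and its hull meets $S$. Thus $\Phi(R)\le L''+c''(S)$.

Now cut those blocks further, in the order $\sigma$, after the slots of $S$. By (5) and the chain rule, this adds at most $e(S)$. The result refines $\pi/S$, so

$$\Phi(\pi/S)\le L''+c''(S)+e(S).$$

The tolls $c''+e$ total at most $nH''+7TK+nH\le n(H''+15H')$. □

### 1.4 Proof of the Upper Bound

The universal order is assembled from at most three orders, each optimal for one budget.

*Proof of Theorem 1.* Write $\alpha=n^a>1$ and $\beta=n^b\ge1$. Let $L^*(H)$ be the least loss that any order attains with memory $H$. This function is continuous, nonincreasing, and eventually zero.

The number $\Gamma=n\sum_tI_t=\sum_vh(v)-h(V)$ is the same for all orders, and every order attains $(0,\Gamma)$. We may assume $\Gamma>0$.

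Let $H_0$ be the least budget with $L^*(H_0)\le\Gamma/(1+\beta)$. Below $H_0$, every order is within a factor $1+\beta$ of the optimal loss. By (2) with $T=1$,

$$nH_0\ge\Gamma-L^*(H_0)\ge\beta L^*(H_0).$$

Choose the unit of information so that $H_0=1$. Put $L_i=L^*(\alpha^i)$, and let $\sigma_i$ attain $(\alpha^i,L_i)$. Then

$$L_1\le n/\beta.\tag{9}$$

It suffices to find an order that *serves* every level $i\ge1$, meaning that it attains $(32\alpha^i,25\beta L_i)$. Serving level $i$ handles all budgets in $[\alpha^{i-1},\alpha^i]$.

**High Levels** Let $D\ge0$ be least with $L_{D+1}\le\alpha^{D+2}$. All distances are below $n$, so (1) implies $\sum_t tI_t\le H+L$. Hence $\sigma_{D+1}$ attains $(2\alpha^{D+2},0)$ as well as $(\alpha^{D+1},L_{D+1})$.

Thus $\sigma_{D+1}$ serves all levels above $D$. By Lemma 3(b), this remains true after two merges with $H'\le\alpha^{D+1}$.

If $D=0$, we are done. Otherwise $L_1\ge\dots\ge L_D>\alpha^{D+1}$. In each merge below we then have $L\ge H'$, so the loss in Lemma 3(a) is at most $5KL/H'$.

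**One Merge** Suppose that

$$L_1^2\le\beta\alpha^{D+1}L_D.\tag{10}$$

Merge $\sigma_1$ into $\sigma_{D+1}$ with $K=L_1$. The result attains $(\alpha,5\beta L_D)$, so it also serves levels $1,\dots,D$.

**Two Merges** Suppose that some $2\le j\le D$ satisfies

$$L_1^2\le\beta\alpha^jL_{j-1}\qquad\text{and}\qquad L_1L_j^2\le\beta\alpha^{D+1+j}L_{j-1}.\tag{11}$$

Put $K'=5\beta\alpha^jL_{j-1}/L_1$. Then $L_1\le K'\le5\beta\alpha^j\le5\beta L_D$.

Merge $\sigma_j$ into $\sigma_{D+1}$ with $K=L_j$. The result $\rho$ attains $(\alpha^j,5L_j^2/\alpha^{D+1})$, and hence $(\alpha^j,K')$.

Next, merge $\sigma_1$ into $\rho$ with $H'=\alpha^j$ and $K=K'$. The result attains $(\alpha,25\beta L_{j-1})$, which serves the levels below $j$. It also attains $(16\alpha^j,5\beta L_D)$, which serves levels $j,\dots,D$.

**One of the Cases Applies** Suppose neither does. Since (10) fails, there is a least $d$ with $1\le d\le D$ and $L_1^2>\beta\alpha^{d+1}L_d$. For $2\le j\le d$, the first condition in (11) holds by minimality, so the second fails. Writing $p_j=\log_nL_j$ and using $d\le D$, we get

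$$2p_1>b+(d+1)a+p_d,\qquad p_1+2p_j>b+(d+1+j)a+p_{j-1}\quad(2\le j\le d).\tag{12}$$

Set $y_j=p_j+p_1-b-(d+j)a$. Then (12) reads $y_1>p_d$ and $2y_j>y_{j-1}$. By the definition of $y_j$,

$$p_d=y_d-\frac{y_1}2+\frac{b+(3d-1)a}2,\qquad p_1+b=\frac{3b+(d+1)a+y_1}2.\tag{13}$$

Since $y_d\ge2^{1-d}y_1$, the first identity gives $y_1>z_d$. The second then gives $p_1+b>\ell_d\ge1$, contradicting (9). □

### 1.5 Universal Orders under Bounded Redundancy

Here we show that the dependence on $n$ disappears when no information is widely repeated. Following Gavinsky et al. (2015), call a language *read-$r$* if its words are functions of independent discrete variables, each of which is an argument of at most $r$ words. Languages built from independent pairwise dependencies are read-2.

**Theorem 3.** *Every read-$r$ language has a $(62r,12r)$-universal order.*

*Proof.* We use Shearer's inequality in divergence form. If $\mu$ is a product distribution and each coordinate lies in at most $r$ of the sets $E_B$, then

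$$\sum_BD_{\rm KL}(\nu_{E_B}\|\mu_{E_B})\le rD_{\rm KL}(\nu\|\mu).$$

Gavinsky et al. (2015, Corollary 2.8 in the arXiv version) prove this for uniform $\mu$. Their proof covers every product $\mu$, because cross-entropy relative to $\mu$ is additive over coordinates.

Let $P,Q$ be partitions of $V$. Let $\mu$ give each block of $P$ its own independent copy of the underlying variables. The sentence then follows the product of its $P$-marginals. Obtain $\nu$ by reweighting $\mu$ with the likelihood ratio of the true sentence distribution, so that $D_{\rm KL}(\nu\|\mu)=\Phi(P)$. Let $E_B$ be the variables read by $B\in Q$. Data processing gives

$$\sum_{B\in Q}\Phi(P|_B)\le r\,\Phi(P).$$

Apply this in (8) with $P=\sigma/S$, which refines each $\sigma/(S\cap B)$. It follows that the order of Lemma 3 also attains $(rH,\ rL+2K)$.

Assume $\Gamma>0$, and let $H_1$ be least with $L^*(H_1)\le\Gamma/4$. Write $L_j=L^*(H_j)$. While $L_j>0$, let $H_{j+1}$ be the least $H\ge2H_j$ with $L^*(H)\le L_j/4$.

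Start from an optimal order for the last budget. For decreasing $j$, merge in an optimal order for $H_j$, using $H'=rH_{j+1}$ and $K=rL_j\ge3rL_{j+1}$. By induction, the result of step $j$ attains $(rH_j,3rL_j)$. Later merges add at most $15r\sum_{i\le j}H_i\le30rH_j$ to this memory. So the final order attains $(31rH_j,3rL_j)$ for all $j$.

Budgets below $H_1$, and those from the last $H_j$ on, are immediate. If $H_j\le H<H_{j+1}$, then either $L^*(H)>L_j/4$ and level $j$ suffices, or $H_{j+1}=2H_j\le2H$ and level $j+1$ suffices. □

## 2 Examples and Lower Bounds

Here we prove Theorem 2. The languages are built for this purpose and have very large vocabularies.

### 2.1 Feature Languages

A *feature* is a random variable attached to a set $f\subseteq V$. Its entropy is its *weight*. In a *feature language*, the features are independent, and $X_v$ lists the values of those with $v\in f$.

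In such a language, $h(B)$ is the weight of the features meeting $B$, and $J(u,v)$ is the weight of those that occur at $u$ and next at $v$. Each feature contributes separately and nonnegatively to $\Phi$ and to $I_t$. The corners of the curve (1) are realized by actual listeners, who hold a feature until its next occurrence exactly when the gap is at most $T$.

Given a random set $\mathbf f$, a *layer of weight $\omega$* has a feature of weight $\omega\Pr[\mathbf f=f]$ for each set $f$. Its contribution to $h(B)$ is

$$\omega\Pr[\mathbf f\cap B\ne\emptyset]\ \ge\ \sum_{v\in B}\frac{\omega\Pr[v\in\mathbf f]}{\mathbb E\big[\,|\mathbf f\cap B|\ \big|\ v\in\mathbf f\,\big]}.\tag{14}$$

This is the inequality of de Caen (1997). It follows from Jensen's inequality after writing the indicator of $\mathbf f\cap B\neq\emptyset$ as $\sum_{v\in\mathbf f\cap B}1/|\mathbf f\cap B|$.

### 2.2 Fourth Root not Improvable

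Here we prove Theorem 2(i).

**Defining the Language** A *parabola* is the graph of a polynomial of degree at most two over $\mathbb F_q$. There are $q^3$ parabolas. Each point of $\mathbb F_q^2$ lies on $q^2$ of them, and two distinct points share at most $q$.

The slots are the $n=q^4$ pairs consisting of a parabola and a point on it. There is one layer of weight $q$, in which $\mathbf f$ includes all slots of each parabola with probability $1/q$, independently over parabolas. In addition, any two slots with the same point share a feature of weight $q^{-3}$.

**Two Listeners** If the slots are sorted by parabola, a listener can store the layer features of the current parabola. This takes memory at most $1$ and incurs loss at most $q^3+q^2\binom{q^2}2q^{-3}\le2q^3$.

If the slots are sorted by point, a listener can store all layer features seen in the sentence and the pair features seen at the current point. This takes memory at most $2q$ and incurs no loss.

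**No Order Suits Both** Let $\varepsilon=1/3000$, and suppose $\pi$ is not $(\varepsilon q,\varepsilon q)$-outperformed. Then it attains $(\varepsilon q,2\varepsilon n)$ and $(2\varepsilon q^2,0)$.

By the second of these, the distances between slots with the same point sum to at most $2\varepsilon q^5n$. For each point, choose as *center* its slot with the least total distance to its other slots. The distances from all slots to their centers then sum to at most $4\varepsilon q^3n$.

Discard each slot farther than $q^3$ from its center. Also discard the remaining slots of any point that has lost more than half. At most $8\varepsilon n<n/2$ slots are discarded.

Fix a $q$-grid. We count ordered pairs of distinct remaining slots that share both a window and a parabola. Divide the sentence into $q$ segments of length $q^3$. If the first slot of a pair lies in a given segment, then all remaining slots of both points lie within $3q^3$ of that segment. These $7q^3$ positions accommodate at most $14q$ points. So there are at most $q\cdot(14q)^2\cdot q=196n$ pairs.

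Apply (14) to the remaining slots of each window. Each numerator is $1$. The denominator for $v$ is at most $2$ plus the number of pairs starting at $v$, so the denominators sum to at most $198n$. By Cauchy–Schwarz, every $q$-grid costs at least

$$\frac{(n/2)^2}{198n}-q=\frac n{792}-q.$$

But (2) gives $F_\pi(q)\le3\varepsilon n=n/1000$, a contradiction for large $q$. □

### 2.3 Tight Bound for All Exponents

Here we prove Theorem 2(ii), using $d+1$ listeners, where $\ell_d=\ell(a,b)=1$. Implied constants depend only on $a$ and $b$, and $n$ is large. Put

$$\alpha=n^a,\quad\beta=n^b,\quad\lambda=\ln n,\quad s=\lceil\lambda^3\rceil,\quad\Lambda=s^d.$$

**Parameters** We choose losses that make (12) hold with equality. For $1\le j\le d$, let $L_j=n^{p_j}$ with

$$p_j=2b-1+(d+j)a+2^{1-j}z_d.$$

By (3) and (13), $p_1=1-b$ and $p_d=z_d$. We have $z_d\ge2^da$, by (4) if $d\ge2$ and directly if $d=1$. Thus $p_{j-1}-p_j=2^{1-j}z_d-a\ge(d+1-j)a$, and

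$$L_1\ge\dots\ge L_d\ge\alpha^{d+1},\qquad L_1/L_j\ge\prod_{i=2}^j\alpha^{j+1-i}.\tag{15}$$

Define

$$k_i=\lceil L_i/\alpha^{i-1}\rceil,\qquad g_{ij}=\alpha^{j+1-i},\qquad W_i=n\alpha^{d+1}/L_i,\qquad Z_j=\alpha^jL_1/L_j.$$

Since $n=\beta L_1$, the equalities in (12) become

$$W_1=L_1^2/L_d,\qquad \alpha^jW_j/L_j=L_1^2/L_{j-1}\quad(2\le j\le d).\tag{16}$$

In particular, $Z_1\le\dots\le Z_d\le W_1\le\dots\le W_d$.

For $E\subseteq[j]=\{1,\dots,j\}$, let $k_E=\prod_{i\in E}k_i$ and $g_{Ej}=\prod_{i\in E}g_{ij}$. By (15), $g_{Ej}\le Z_j$, and $g_{Ej}\le L_1$ if $1\notin E$. For nonempty $E$, put $\tau_E=\max(1,W_{\max E}/k_E)$. Then

$$g_{Ej}\tau_E\le\begin{cases}L_1^2/L_{j-1}&\text{if }1\notin E,\\ Z_j&\text{if }1\in E\text{, and either }|E|\ge2\text{ or }j=d.\end{cases}\tag{17}$$

If $\tau_E=1$, this follows from the bounds on $g_{Ej}$. Otherwise use $g_{ij}/k_i\le\alpha^j/L_i\le1$. For $i=\max E\ge2$, keeping only this factor gives the bound $\alpha^jW_i/L_i\le L_1^2/L_{j-1}$. If also $1\in E$, the further factor $\alpha^j/L_1$ reduces it to at most $Z_j$. For $E=\{1\}$ and $j=d$, the bound is $\alpha^dW_1/L_1=Z_d$.

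**Defining the Language** Let $V=\{0,\dots,n-1\}$. An *$i$-phrase* is a set of all slots with the same value of $\lfloor v/s^i\rfloor$. For each $i\in[d]$, color the $(i-1)$-phrases independently and uniformly with $k_i$ colors. This gives independent colorings $\chi_1,\dots,\chi_d$ of the slots. Write $\chi_E=(\chi_i)_{i\in E}$. The colorings will be fixed below and are part of the language.

For each $j\in[d]$ there are two kinds of features.

1. Any two slots in the same $j$-phrase share a *pair feature* of weight $L_j/n$.
2. *Layer $j$* has weight $\alpha^j$. To draw $\mathbf f$, keep each color of each $\chi_i$, $i\le j$, independently with probability $1/g_{ij}$. Then include each slot whose $j$ colors were all kept, independently with probability $g_{[j]j}/Z_j$.

In layer $j$, for $u\ne v$ and $E=\{i\le j:\chi_i(u)=\chi_i(v)\}$,

$$\Pr[v\in\mathbf f]=1/Z_j,\qquad\Pr[u\in\mathbf f\mid v\in\mathbf f]=g_{Ej}/Z_j.\tag{18}$$

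For $i\le j$, the features of layer $j$ that meet a given color class of $\chi_i$ weigh at most $\alpha^j/g_{ij}=\alpha^{i-1}$.

**The Listeners** For $i\le d$, order $i$ lists the $(i-1)$-phrases sorted by $\chi_i$. Order $d+1$ lists the $d$-phrases. Listener $i$ stores the features seen so far:

- in the current sentence, for layers $j<i$;
- in the current color class, for layers $j\ge i$;
- in the current $(i-1)$-phrase, for pair features with $j<i$.

Each layer $j\ge i$ causes loss at most $k_i\alpha^{i-1}\le2L_i$. For each $j\ge i$, the pair features weigh at most $\Lambda L_i$ in total. With $L_{d+1}=0$, listener $i$ therefore has

$$\text{memory }O(\Lambda^2\alpha^{i-1})\quad\text{and loss }O(\Lambda L_i).\tag{19}$$

**Properties of the Colorings** The following estimate limits how well any order can gather slots of one color.

**Lemma 4.** *Color the slots of $U\subseteq V$ independently and uniformly with $k\le n^d$ colors. Fix in advance at most $e^N$ lists, each consisting of at most $n$ sets ("pools") of size at most $Y$. Let $t\ge\lambda^2\max(1,Y/k)$. With probability at least $1-e^{-N}$, the following holds for every list. Any disjoint monochromatic subsets of $U$, each of size at least $t$ and contained in a pool of the list, cover at most $4N$ slots.*

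*Proof.* We may round $t$ up to an integer. A violation yields $m=\lceil2N/t\rceil$ disjoint monochromatic $t$-sets inside the pools of one list. This has probability at most

$$e^N\Big(n\,(eY/t)^t\,k^{1-t}\Big)^m\le e^N\Big(n^{d+1}(e/\lambda^2)^t\Big)^m\le e^{N-tm}\le e^{-N}.\qquad\square$$

A *placement* assigns, for each $i\in[d]$, some of the $i$-phrases to *$i$-regions*. These are numbered from $0$ to $n$, and each contains at most $3W_i$ slots. For nonempty $E\subseteq[d]$, an *$E$-cell* is a color class of $\chi_E$ within one $(\max E)$-region. It is *small* if it has at most $\Lambda\tau_E$ slots.

With probability tending to one, both of the following hold for every placement.

**(R1)** The cells that are not small cover $O(n/\lambda)$ slots.

To see this, fix $E$ and let $i=\max E$. On each residue class $U$ modulo $s^{i-1}$, the coloring $\chi_E$ is independent and uniform. There are $\exp(O(\lambda n/s^i))$ choices of $i$-regions. Apply Lemma 4 with these regions as pools, $N=n/(\lambda s^{i-1})$, and $t=3\lambda^2\tau_E$.

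Summing over residue classes, the intersections of cells with residue classes that have size at least $t$ cover at most $4n/\lambda$ slots. Since $\Lambda\tau_E\ge2s^{i-1}t$, these intersections contain at least half of every cell that is not small.

**(R2)** Let $2\le j\le d$. Take any list of at most $n$ pools of size at most $2^dL_1^2/L_{j-1}$, each a union of cells of types $E\not\ni1$. Suppose the list uses at most $2^dn/\Lambda$ cells, counted with multiplicity. Then disjoint $\chi_1$-monochromatic sets, each inside a pool and of size at least $\Lambda L_1/L_{j-1}$, cover at most $4n/\lambda$ slots.

To see this, condition on $\chi_2,\dots,\chi_d$. A list is specified by the placement and, for each cell used, its pool, its type, and one of its slots. There are $\exp(O(\lambda n/s))$ such descriptions, and none depends on $\chi_1$. Apply Lemma 4 to $\chi_1$ with $N=n/\lambda$ and $t=\Lambda L_1/L_{j-1}$.

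Fix colorings satisfying (R1) and (R2).

**No Order Suits All Listeners** Suppose $\pi$ is not $(\alpha/\Lambda^4,\beta/\Lambda^4)$-outperformed. By (19), it attains

$$\big(O(\alpha^j/\Lambda^2),\ O(\beta L_j/\Lambda^3)\big)\qquad(1\le j\le d+1).\tag{20}$$

*Step 1: Most phrases stay together.* An $i$-phrase whose diameter in $\pi$ exceeds $W_i$ contributes at least $W_iL_i/n=\alpha^{d+1}$ to $n\sum_t tI_t$. By (20) for $j=d+1$, there are $O(n/\Lambda^2)$ such phrases. They cover $O(n/\Lambda)$ slots.

Assign every other $i$-phrase to region $\lfloor x/W_i\rfloor$, where $x$ is its first position in $\pi$. Region $m$ lies in positions $[mW_i,(m+2)W_i)$. So this is a placement, and an interval of at most $W_i$ positions meets at most three $i$-regions.

Call a slot *good* if it lies in a region for each $i$ and all its cells are small. By (R1), all but $O(n/\lambda)$ slots are good.

*Step 2: At some level, many slots are uncrowded.* Let $T_j$ be the power of two in $(Z_j/2,Z_j]$. A residue modulo $T_d$ determines nested $T_j$-grids, one for each level $j\in[d]$. Fix such a residue.

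For nonempty $E\subseteq[j]$, an *$E$-class at level $j$* consists of the good slots of one level-$j$ window with a given value of $\chi_E$. It lies in at most three small $E$-cells, so it has at most $3\Lambda\tau_E$ slots. Call it *crowded* if it has more than $3\Lambda Z_j/g_{Ej}$ slots.

At level $j$, let $A_j$ be the union of the crowded $\{1\}$-classes, and let $C_j$ be the union of the crowded classes with $1\notin E$. By (17), there are no other crowded classes, and $A_d=\emptyset$. Trivially $C_1=\emptyset$. We claim that

$$|A_{j-1}|\le2|V\setminus C_j|+8n/\lambda\qquad(2\le j\le d).\tag{21}$$

For each level-$j$ window, form a pool from the $E$-cells that meet its crowded $E$-classes, over all $E\not\ni1$. The window has at most $g_{Ej}/(3\Lambda)$ crowded $E$-classes. By (17), its pool has at most $\sum_Eg_{Ej}\tau_E\le2^dL_1^2/L_{j-1}$ slots. Every crowded class has more than $3\Lambda$ slots, so at most $2^dn/\Lambda$ cells are used overall. Thus (R2) applies.

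The crowded $\{1\}$-classes at level $j-1$ are disjoint and $\chi_1$-monochromatic. Each has more than $3\Lambda L_1/L_{j-1}$ slots, and its intersection with $C_j$ lies in one pool. By (R2), those that are at least half inside $C_j$ cover at most $8n/\lambda$ slots. The others cover at most $2|V\setminus C_j|$. This proves (21).

Let $G_j$ be the set of good slots outside $A_j\cup C_j$. Suppose $|G_j|\le n/\lambda$ for all $j$. Then $|V\setminus C_j|\le|A_j|+O(n/\lambda)$. Starting from $A_d=\emptyset$ and applying (21) repeatedly, we get $n=|V\setminus C_1|=O(n/\lambda)$, which is false. So $|G_j|>n/\lambda$ for some $j$.

*Step 3: That level is expensive.* Apply (14) to layer $j$ and the set $B$ of good slots in a level-$j$ window. For $v\in G_j$, (18) bounds the denominator by

$$1+\frac{T_j}{Z_j}+\sum_{\emptyset\ne E\subseteq[j]}\frac{g_{Ej}}{Z_j}\cdot\frac{3\Lambda Z_j}{g_{Ej}}=O(\Lambda).$$

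The numerator is $\alpha^j/Z_j=\beta L_j/n$. Summing over windows and subtracting the layer's total weight $\alpha^j\le L_j$, we find that the $T_j$-grid costs $\Omega(\beta L_j/(\lambda\Lambda))$.

Some level $j$ arises in this way for at least a fraction $1/d$ of the residues. For that level,

$$F_\pi(T_j)=\Omega\big(\beta L_j/(\lambda\Lambda)\big).$$

But (2) and (20) give $F_\pi(T_j)=O(\beta L_j/\Lambda^2)$, since $n\alpha^j/T_j\le2\beta L_j$. As $\Lambda\ge\lambda^3$, this is a contradiction. □

### 2.4 Exact tradeoffs admit no bound in terms of sentence length

The memory needed for prediction can change when a process is reversed (Ellison et al., 2009; Marzen and Crutchfield, 2014), although the curve (1) does not. Here we use this effect to show why Theorem 1 is stated for the curve.

Let $N\ge2$, and let $U$ and $U'$ consist of $N$ and $N^2$ fair bits. Let $\tilde U$ equal $U$ with probability $1/N$, and let $\tilde U'$ equal $U'$ with probability $1/N^3$. Otherwise they are blank. All choices are independent. The sentence has two words,

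$$X=(\tilde U,U'),\qquad Y=(U,\tilde U').$$

If $m$ is the state after the first word, the loss is $\mathrm I[X:Y\mid m]$. No memory is useful between sentences, so we compare listeners by $\mathrm H[m]$.

In the order $XY$, storing $\tilde U$ takes at most $2$ bits and gives loss $1/N$. Any listener of this order has loss at least $\mathrm H[U'\mid m]/N^3$, so zero loss requires $N^2$ bits.

In the order $YX$, storing $Y$ takes at most $N+2$ bits and gives zero loss. Any listener of this order with at most $N/2$ bits has loss at least $\mathrm H[U\mid m]/N\ge1/2$.

Thus neither order's exact tradeoff is within factors $(N/4,N/4)$ of the other's, and $N$ is arbitrary.
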